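# Triple Hierarchical Variational Inequalities with a Nonmonotone Upper Level: Necessary and Sufficient Conditions for Strong Convergence

Claude

*Autonomous unpublished manuscript*

We study the hybrid algorithm of Ceng, Liao, Pang, and Wen for hierarchical variational inequalities constrained by fixed point, mixed equilibrium, variational inequality, and convex minimization problems in a Hilbert space. We decouple its gradient-projection step from the viscosity step and admit errors that are small relative to the latter. The upper-level mapping is Lipschitz continuous but need not be monotone; either it is coercive or the underlying convex set is bounded.

If this mapping is of Browder's class $(S_+)$, the iterates are relatively compact in norm, and their possible cluster sets are exactly the internally chain transitive sets of a projected dynamical system. Hence all runs converge strongly to a given point if and only if that point is globally asymptotically stable. For the two-level problem, the mappings that give a common strong limit for every bounded set of constraints are exactly the strictly pseudomonotone mappings of class $(S_+)$. Nothing is assumed about the iterates or the variation of the parameters. For the three-level problem the admissible parameters depend on the data. They exist whenever the middle level is solvable, and they are explicit under a Hölder error bound.

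## 1. Introduction

In this paper $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the nearest point mapping. For a convex set $D$ and a mapping $A$, we write $\mathrm{VI}(D,A)$ for the solution set of the variational inequality problem (VIP)
$$x\in D,\qquad \langle Ax,y-x\rangle\ge0,\quad\forall y\in D.\tag{1}$$
The mapping $A$ is $\beta$-inverse-strongly monotone ($\beta$-ism), where $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$.

The generalized mixed equilibrium problem (GMEP) of Peng and Yao [2] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{2}$$
As in [1, 2], $\varphi$ is proper, convex, and lower semicontinuous, and $\Theta:C\times C\to\mathbb R$ satisfies:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\Theta(\cdot,y)$ is upper semicontinuous along segments;
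- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We also keep the assumption of [1] that $C$ is bounded or the coercivity condition (B1) of [1] holds. Only the following consequence is used [1, Proposition 6]. For $r>0$ and $x\in H$ there is a unique $z=T_r^{(\Theta,\varphi)}x\in C$ with
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle z-x,y-z\rangle\ge0,\quad\forall y\in C,\tag{3}$$
and $T_r^{(\Theta,\varphi)}$ is firmly nonexpansive.

Let $F_j:C\to H$ be $\zeta_j$-ism and $\nu_j\in(0,2\zeta_j)$ for $j=1,2$. The general system of variational inequalities of [3] is equivalent to the fixed point problem for
$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).$$

By *constraint data* we mean $C$, $G$, and the following objects, where $M,N\ge1$:

- GMEPs $(\Theta_k,\varphi_k,B_k)$, $1\le k\le M$, with $B_k:H\to H$ being $\mu_k$-ism;
- $\eta_i$-ism mappings $A_i:H\to H$, $1\le i\le N$;
- a convex function $f$ with $L$-Lipschitz gradient, defined on all of $H$ because the algorithm evaluates $\nabla f$ outside $C$;
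- nonexpansive mappings $S_n:H\to H$, $n\ge1$.

We always assume that the set
$$\Omega=\bigcap_{n}\mathrm{Fix}(S_n)\cap\bigcap_k\mathrm{GMEP}(\Theta_k,\varphi_k,B_k)\cap\bigcap_i\mathrm{VI}(C,A_i)\cap\mathrm{Fix}(G)\cap\operatorname*{argmin}_Cf$$
is nonempty. Given $\lambda_k\in(0,b]$ with $b<1$, the $W$-mapping is $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I$.

**Problem 1.** Let $F,S,V:H\to H$ be Lipschitz continuous, let $\mu,\gamma>0$, and put
$$\mathcal A=\mu F-\gamma S,\qquad \mathcal B=\mu F-\gamma V,\qquad \Xi=\mathrm{VI}(\Omega,\mathcal A).$$
Assume that $\mathcal A$ is $\zeta$-ism. The two-level problem is to find a point of $\mathrm{VI}(\Omega,\mathcal B)$. The triple hierarchical variational inequality (THVI) is to find a point of $\mathrm{VI}(\Xi,\mathcal B)$.

Ceng, Liao, Pang, and Wen [1] proposed the scheme
$$\begin{aligned}
u_n&=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}B_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}B_1)x_n,\\
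v_n&=P_C(I-\lambda_{N,n}A_N)\cdots P_C(I-\lambda_{1,n}A_1)u_n,\\
y_n&=\alpha_n\gamma Sv_n+(I-\alpha_n\mu F)W_nGv_n,
\end{aligned}\tag{4}$$
$$x_{n+1}=s_n\gamma Vx_n+(I-s_n\mu F)T_ny_n,\tag{5}$$
where $P_C(I-\theta_n\nabla f)=s_nI+(1-s_n)T_n$ and $s_n=(2-\theta_nL)/4$.

**Theorem CLPW** (see [1, Theorems 19 and 20]). *Let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, $S$ nonexpansive, $V$ $l$-Lipschitz, and $\Xi\neq\emptyset$. Let $0<\mu<2\eta/\kappa^2$, $\gamma\le\tau$, and $\gamma l<\tau$, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Assume the six parameter conditions of [1], which include $s_n\to0$, $\sum s_n=\infty$, $\alpha_n/s_n\to0$, and bounds on the variation of the parameters.*

*(i) If $\|x_n-y_n\|\to0$, then $x_n$ converges strongly to the unique point of $\mathrm{VI}(\Omega,\mathcal B)$.*

*(ii) If $\|x_n-y_n\|=o(\alpha_n)$, then $x_n$ converges strongly to the solution of the THVI.*

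These data fit Problem 1. Indeed, $(1-\tau)^2=(1-\mu\eta)^2+\mu^2(\kappa^2-\eta^2)$ gives $\tau\le\mu\eta$. If $\gamma<\mu\eta$, then $\mathcal A$ is strongly monotone and Lipschitz, hence ism. If $\gamma=\mu\eta$, then $\kappa=\eta$, so $F-\eta I$ is constant and $\mathcal A$ differs from the ism mapping $\gamma(I-S)$ by a constant. Note also that the hypothesis of (ii) implies that of (i). Thus (ii) applies only when the two problems have the same solution.

Several restrictions of Theorem CLPW have been removed for related schemes. For a strongly monotone upper level, conditions on the iterates and on the variation of the parameters are avoided in [4, 5] and, with $W$-mappings and systems of variational inequalities, by Sulaver [6]. Three-level problems are treated in the regime $s_n/\alpha_n\to0$ under error bounds or related conditions; see [7–9] and, for continuous time, [10].

Our concern is the remaining hypothesis $\gamma l<\tau$, which makes $\mathcal B$ strongly monotone. This assumption goes back to the viscosity and hybrid steepest-descent methods [11, 12]. Known relaxations include Meir–Keeler contractions [13] and paramonotone mappings in finite dimensions [14], both of which are still monotone. For nonconvex upper-level objectives, Merchav and Sabach [15] recently obtained rates for stationarity measures with a different method.

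We determine which Lipschitz mappings $\mathcal B$ give strong convergence, after the modification of (5) described in Section 3. Theorems 8 and 9 treat fixed constraints, Theorem 10 treats all constraints at once, and Theorem 11 covers nonconvex objectives. We are not aware of earlier characterizations of this kind.

Describing cluster sets through a limiting differential equation is the method of Benaïm and Hirsch [16], which presupposes relatively compact iterates. The main new step is Lemma 6. It yields this compactness without monotonicity of $\mathcal B$, compactness of the constraints, or an error bound.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\omega(x_n)$ for the set of norm cluster points of $\{x_n\}$, and $t_+=\max\{t,0\}$. The number $\ell$ is a Lipschitz constant of $\mathcal B$.

**Definition 1.** The mapping $\mathcal B$ is called

(i) *of class $(S_+)$* [17] if $x_k\rightharpoonup q$ and $\limsup\langle\mathcal Bx_k,x_k-q\rangle\le0$ imply $x_k\to q$;

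(ii) *strictly pseudomonotone on $D$* [18] if, for distinct $x,y\in D$, $\langle\mathcal Bx,y-x\rangle\ge0$ implies $\langle\mathcal By,y-x\rangle>0$;

(iii) *coercive* if $\liminf_{\|x\|\to\infty}\langle\mathcal Bx,x\rangle/\|x\|^2>0$.

A strongly monotone mapping has all three properties. They survive multiplication by a function with values in $[1,2]$, which can destroy monotonicity. Property (i) survives the addition of any mapping that sends bounded sets to relatively compact sets, whatever its Lipschitz constant. In finite dimensions (i) always holds.

We use three standard facts [19].

- The gradient $\nabla f$ is $(1/L)$-ism.
- (Demiclosedness.) If $E$ is nonexpansive, $x_k\rightharpoonup q$, and $x_k-Ex_k\to0$, then $q=Eq$.
- (Browder's theorem.) If $E:H\to H$ is nonexpansive with a fixed point, then the fixed point of $x\mapsto su+(1-s)Ex$ tends strongly to $P_{\mathrm{Fix}(E)}u$ as $s\downarrow0$.

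**Lemma 2.** *Let $B$ be $\beta$-ism, $0<r'\le r<2\beta$, and $Q_r=T_r^{(\Theta,\varphi)}(I-rB)$. Then $\mathrm{Fix}(Q_r)=\mathrm{GMEP}(\Theta,\varphi,B)$ and $\|x-Q_{r'}x\|\le2\|x-Q_rx\|$. Moreover, $Q=Q_r$ satisfies*
$$\|Qx-Qy\|^2\le\|x-y\|^2-c\|(x-Qx)-(y-Qy)\|^2\tag{6}$$
*with $c=\frac12\min\{1,2\beta/r-1\}$.*

*Proof.* The fixed points are read off from (3). Inequality (6) holds for $T_r^{(\Theta,\varphi)}$ with $c=1$ and for $I-rB$ with $c=2\beta/r-1$. It passes to a composition of two mappings with half the smaller constant. If $z=Q_rx$, then (3) gives
$$z=T^{(\Theta,\varphi)}_{r'}\big(z+\tfrac{r'}r(x-z)-r'Bx\big).$$
Hence $\|Q_{r'}x-z\|\le\|x-z\|$, which proves the remaining estimate. ∎

The case $\Theta=0$, $\varphi=0$ covers $P_C(I-\lambda A_i)$ and $P_C(I-\theta\nabla f)$. The same argument shows that $G$ satisfies (6) on $C$ for some $c>0$.

**Lemma 3** (cf. Sulaver [6, Theorem 3.1]). *Put $\pi_k=\lambda_1\cdots\lambda_k$. If $p$ is fixed by $S_1,\dots,S_n$, then*
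$$\|W_nx-p\|^2\le\|x-p\|^2-\frac{1-b}5\Big(\|x-W_nx\|^2+\sum_{k\le n}\pi_k\|x-S_kx\|^2\Big).$$

*Proof.* Let $h_k=\|S_kU_{n,k+1}x-x\|$ for $k\le n$, and $h_{n+1}=0$. Then
$$\|U_{n,k}x-p\|^2\le\lambda_k\|U_{n,k+1}x-p\|^2+(1-\lambda_k)\|x-p\|^2-\lambda_k(1-b)h_k^2 .$$
Iterating gives $\|W_nx-p\|^2\le\|x-p\|^2-(1-b)\sum\pi_kh_k^2$. Since $\|x-W_nx\|=\lambda_1h_1$ and $\|x-S_kx\|\le h_k+\lambda_{k+1}h_{k+1}$, the bracket in the statement is at most $5\sum\pi_kh_k^2$. ∎

Fix compact subintervals of $(0,2\mu_k)$, $(0,2\eta_i)$, and $(0,2/L)$ for the step sizes. List the following nonexpansive mappings as $E_1,E_2,\dots$, with weights $\varpi_1,\varpi_2,\dots$:

- the $M+N+1$ mappings of Lemma 2 for the GMEPs, the VIPs, and $f$, each taken at the left end of its interval, with weight $1$;
- $GP_C$, with weight $1$;
- each $S_k$, with weight $\pi_k$.

The weights are summable. Put $\rho(x)^2=\sum_i\varpi_i\|x-E_ix\|^2$. Then $\Omega=\rho^{-1}(0)$ is closed and convex, and demiclosedness gives
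$$x_k\rightharpoonup q,\quad\rho(x_k)\to0\quad\Longrightarrow\quad q\in\Omega.\tag{7}$$

When $\Xi\ne\emptyset$, it is closed and convex by Minty's lemma. We then fix $p_0\in\Xi$, put $a=\mathcal Ap_0$, and define
$$\psi(t)=\sup_{x\in H}\frac{\langle a,p_0-x\rangle-t^{-1/2}\rho(x)^2}{1+\|x-p_0\|^2}\ \ge0\qquad(t>0).\tag{8}$$

**Lemma 4.** *(i) $\Xi=\{x\in\Omega:\mathcal Ax=a,\ \langle a,x-p_0\rangle\le0\}$, and $\langle a,p-p_0\rangle=0$ for $p\in\Xi$.*

*(ii) $\psi(t)\to0$ as $t\downarrow0$.*

*(iii) If $\operatorname{dist}(x,\Omega)\le K\rho(x)^\beta$ whenever $\|x-p_0\|\le\delta$, where $K,\delta>0$ and $0<\beta\le1$, then $\psi(t)=O(t^{\beta/8})$.*

*Proof.* (i) For $p\in\Xi$, adding the inequalities (1) for $p$ and $p_0$ gives $\zeta\|\mathcal Ap-a\|^2\le0$. The same two inequalities then give $\langle a,p-p_0\rangle=0$. Conversely, if $x$ lies in the right-hand set and $y\in\Omega$, then $\langle\mathcal Ax,y-x\rangle=\langle a,y-p_0\rangle+\langle a,p_0-x\rangle\ge0$.

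(ii) Suppose the quotient in (8) is at least $\varepsilon>0$ at points $x_k$, with $t_k\to0$. Then $\{x_k\}$ is bounded and $\rho(x_k)\to0$. By (7), a weak cluster point $q$ lies in $\Omega$. It satisfies $\langle a,p_0-q\rangle\ge\varepsilon$, contrary to $p_0\in\Xi$.

(iii) Put $R=\|x-p_0\|$ and $x'=p_0+\frac{\delta}{\delta+R}(x-p_0)$. Each $I-E_i$ is $\frac12$-ism and vanishes at $p_0$, so
$$\|x'-E_ix'\|^2\le2\langle x'-E_ix',x'-p_0\rangle\le2\langle x-E_ix,x'-p_0\rangle\le2\delta\|x-E_ix\|.$$
By the Cauchy–Schwarz inequality, $\rho(x')^2=O(\rho(x))$. Since $\langle a,p_0-x'\rangle\le\|a\|\operatorname{dist}(x',\Omega)$, we obtain
$$\langle a,p_0-x\rangle\le K'(1+R)\rho(x)^{\beta/2}.$$
The numerator in (8) can be positive only if $\rho(x)^2\le\sqrt t\,\|a\|R$. The quotient is then at most $K''t^{\beta/8}(1+R)R^{\beta/4}/(1+R^2)$. ∎

Let $\Sigma\subset H$ be nonempty, closed, and convex. The *projected dynamical system* of $\mathcal B$ on $\Sigma$ is
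$$x(t)\in\Sigma,\qquad\langle\dot x(t)+\mathcal Bx(t),p-x(t)\rangle\ge0,\quad\forall p\in\Sigma,\ \text{for a.e. }t.\tag{9}$$
By the theory of Lipschitz perturbations of maximal monotone operators [20, Chapter III], each $q\in\Sigma$ starts a unique locally Lipschitz trajectory $t\mapsto\Phi_tq$, $t\ge0$, and $\|\Phi_tq-\Phi_tq'\|\le e^{\ell t}\|q-q'\|$. The equilibria are the points of $\mathrm{VI}(\Sigma,\mathcal B)$. Testing (9) with $p=x(t\pm h)$ and letting $h\downarrow0$ gives, almost everywhere,
$$\|\dot x\|^2=-\langle\mathcal Bx,\dot x\rangle,\qquad\|\dot x\|\le\|\mathcal Bx\|.\tag{10}$$

**Definition 5** (see [16]). An *$(\varepsilon,T)$-chain* is a list $q_0,\dots,q_k$, $k\ge1$, with times $T_i\ge T$ such that $\|\Phi_{T_i}q_i-q_{i+1}\|<\varepsilon$ for $i<k$. A nonempty compact set $Z\subset\Sigma$ is *internally chain transitive* (ICT) if $\Phi_tZ=Z$ for all $t\ge0$ and, for all $\varepsilon,T>0$, every point of $Z$ is joined to every point of $Z$ by an $(\varepsilon,T)$-chain in $Z$.

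A point $x^*\in\Sigma$ is *globally asymptotically stable* if every trajectory converges strongly to $x^*$ and $\sup_{t\ge0}\|\Phi_tq-x^*\|\to0$ as $q\to x^*$.

In the next two lemmas, $s_n>0$, $s_n\to0$, $\sum s_n=\infty$, and $t_n=\sum_{i<n}s_i$. All index sequences tend to infinity.

**Lemma 6.** *Let $\{x_n\}$ and $\{g_n\}$ be bounded in $H$. Let $d_n\ge0$ and $\sigma_n\to\infty$, and let $\delta_n\ge0$ be the sum of an $o(s_n)$ sequence and a summable sequence. Assume the following.*

*(T1) From some index on, for all $p\in\Sigma$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\sigma_ns_nd_n-2s_n\langle g_n,x_n-p\rangle+\delta_n(1+\|p\|)^2.$$

*(T2) If $x_{n_k}\rightharpoonup q$ and $d_{n_k}\to0$, then $q\in\Sigma$.*

*(T3) If $x_{n_k}\rightharpoonup q\in\Sigma$ and $\limsup\langle g_{n_k},x_{n_k}-q\rangle\le0$, then $x_{n_k}\to q$.*

*Then $\{x_n\}$ is relatively compact and $\omega(x_n)\subset\Sigma$.*

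*Proof.* Choose $K$ with $\|g_n\|\le K$ and $2|\langle g_n,x_n-p\rangle|\le K$ for all $n$ and all weak cluster points $p$. Let $i_k\le j_k$ and $\limsup(t_{j_k}-t_{i_k})\le h<\infty$. Summing (T1) for one fixed $p\in\Sigma$ gives
$$\sum_{i_k\le n<j_k}s_nd_n\to0.\tag{11}$$
For each weak cluster point $p\in\Sigma$, the same summation gives
$$\limsup_k\big(\|x_{j_k}-p\|^2-\|x_{i_k}-p\|^2\big)\le Kh.\tag{12}$$

Say that $\{n_k\}$ has the *limit pair* $(q,m)$ if $x_{n_k}\rightharpoonup q$ and $\|x_{n_k}-q\|^2\to m$. In that case $\|x_{n_k}-p\|^2\to m+\|q-p\|^2$ for every $p$. Every index sequence has a subsequence with a limit pair. Let $m^*$ be the supremum of all values $m$ that occur. Relative compactness follows once we show $m^*=0$.

*Step 1. We construct subsequences that nearly attain $m^*$ and nearly satisfy the premise of (T3).*

Fix $h\in(0,1)$ and take $\{n_k\}$ with a limit pair $(q_0,m_0)$ such that $m_0\ge m^*-h^2$. The indices $n$ with $h\le t_{n_k}-t_n\le2h$ have total weight $\sum s_n$ tending to $h$. By (11) we can choose $i_k$ among them with $d_{i_k}\to0$. After extraction, $\{i_k\}$ has a limit pair $(p,m_1)$, and $p\in\Sigma$ by (T2).

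Summing (T1) over $I_k=\{n:i_k\le n<n_k\}$ yields
$$2\limsup_k\sum_{I_k}s_n\langle g_n,x_n-p\rangle\le m_1-m_0\le h^2 .$$
By (11), there are positive $\varepsilon_k\to0$ with $\sum_{I_k}s_nd_n\le\varepsilon_k^2$. Since $\sum_{I_k}s_n\ge h$, the $s_n$-weighted mean over $I_k$ of
$$\langle g_n,x_n-p\rangle+d_n/\varepsilon_k$$
has upper limit at most $h/2$. Choose $j_k\in I_k$ at which this expression does not exceed its mean. Then
$$d_{j_k}\to0,\qquad\limsup\langle g_{j_k},x_{j_k}-p\rangle\le h/2.$$
After extraction, $\{j_k\}$ has a limit pair $(q_h,m_h)$ with $q_h\in\Sigma$.

Apply (12) with $q_h$ between $j_k$ and $n_k$, and with $p$ between $i_k$ and $j_k$. This gives
$$m^*-h^2\le m_h+2Kh,\qquad m_h+\|q_h-p\|^2\le m^*+2Kh .$$
Hence $\|q_h-p\|^2\le(4K+1)h$, and
$$m^*-(2K+1)h\le m_h\le m^*,\qquad\limsup_k\langle g_{j_k},x_{j_k}-q_h\rangle\le\tfrac h2+K\sqrt{(4K+1)h}.\tag{13}$$

*Step 2. We show that $m^*=0$.*

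Choose $h_\nu\to0$ such that $q^\nu:=q_{h_\nu}\rightharpoonup q\in\Sigma$ and $\|q^\nu-q\|^2\to m'$. From the sequence $\{j_k\}$ belonging to $h_\nu$, pick an index $n(\nu)\ge\nu$ and put $w^\nu=x_{n(\nu)}-q^\nu$. By (13) and weak convergence, $n(\nu)$ can be taken so large that
$$\|w^\nu\|^2\to m^*,\qquad\limsup\langle g_{n(\nu)},w^\nu\rangle\le0,\qquad\langle w^\nu,q^\nu-q\rangle\to0,$$
and $|\langle w^\nu,x_i\rangle|\le1/\nu$ for $i\le\nu$.

The vectors $w^\nu$ are bounded and lie in the closed span of the $x_i$, so $w^\nu\rightharpoonup0$. Therefore $\{n(\nu)\}$ has the limit pair $(q,m^*+m')$. The definition of $m^*$ forces $m'=0$, that is, $q^\nu\to q$ in norm. Consequently $\limsup\langle g_{n(\nu)},x_{n(\nu)}-q\rangle\le0$, and (T3) gives $m^*=0$.

*Step 3. We show that $\omega(x_n)\subset\Sigma$.*

Let $x_{n_k}\to q_0$. Choose $i_k$ and $p\in\Sigma$ as in Step 1. Now $m_1=0$, so (12) gives $\|q_0-p\|^2\le2Kh$. Since $h$ is arbitrary, $q_0\in\Sigma$. ∎

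**Lemma 7.** *Under the hypotheses of Lemma 6, put $X(t)=x_n$ and $Y(t)=g_n$ for $t_n\le t<t_{n+1}$.*

*(i) Every sequence $\vartheta_k\to\infty$ has a subsequence along which $X(\vartheta_k+\cdot)$ converges, uniformly on compact intervals, to a continuous path $\bar x:\mathbb R\to\omega(x_n)$. If $Y(\vartheta_k+\cdot)$ also converges pointwise to a continuous $\bar g$, then $\bar x$ is Lipschitz and satisfies (9) with $\bar g(t)$ in place of $\mathcal Bx(t)$.*

*(ii) If $g_n-\mathcal Bx_n\to0$, then $\omega(x_n)$ is connected and ICT.*

*Proof.* (i) Apply (12) with $p$ a norm limit of $x_{i_k}$, as Lemma 6 permits. We find
$$\limsup_{t\to\infty}\ \sup_{0\le u\le h}\|X(t+u)-X(t)\|^2\le Kh,\qquad\forall h>0.\tag{14}$$
Extract a subsequence that converges at all rational times. By (14), it converges locally uniformly to a continuous path $\bar x$. Summation of (T1) and dominated convergence give, for $t<t'$ and $p\in\Sigma$,
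$$\|\bar x(t')-p\|^2\le\|\bar x(t)-p\|^2-2\int_t^{t'}\langle\bar g,\bar x-p\rangle\,du .\tag{15}$$
Take $p=\bar x(t)$. Then $R=\max_{[t,t']}\|\bar x-\bar x(t)\|$ satisfies $R^2\le2K(t'-t)R$, so $\bar x$ is Lipschitz. Differentiating (15) at each point where $\bar x$ is differentiable gives the asserted inequality.

(ii) We follow the argument of [16]. Put $Z=\omega(x_n)$. By (14), $x_{n+1}-x_n\to0$, so the compact set $Z$ is connected. By (i), each point of $Z$ lies on a trajectory that is defined on $\mathbb R$ and stays in $Z$. Hence $\Phi_tZ=Z$.

Fix $\varepsilon,T>0$. By (i) and the uniqueness of trajectories, there is $\delta\in(0,\varepsilon/2)$ such that, for all large $t$,
$$q\in Z,\ \|X(t)-q\|<\delta\quad\Longrightarrow\quad\sup_{0\le u\le2T}\|X(t+u)-\Phi_uq\|<\varepsilon/2 .$$
Also $\operatorname{dist}(X(t),Z)<\delta$ for all large $t$. Given $q,q'\in Z$, choose large times $t$ and $t'\ge t+T$ at which $X$ is within $\delta$ of $q$ and $q'$, respectively. Divide $[t,t']$ into intervals with lengths in $[T,2T]$. At each interior division point, replace $X$ by a point of $Z$ within distance $\delta$. This is an $(\varepsilon,T)$-chain in $Z$ from $q$ to $q'$. ∎

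## 3. Exact Convergence Criteria for the THVI and the Two-Level Problem

We keep (4) and replace (5) by
$$z_n=P_C(I-\theta_n\nabla f)y_n,\qquad x_{n+1}=s_n(\gamma Vx_n+e_n)+(I-s_n\mu F)z_n.\tag{16}$$
A *run* is a sequence generated by (4) and (16) from any $x_1\in H$ with any errors $e_n\to0$. Remark 12 explains why (5) has to be changed. We impose:

- (H1) $s_n\in(0,1]$, $\alpha_n\in[0,1]$, $s_n\to0$, and $\sum s_n=\infty$;
- (H2) $r_{k,n}$, $\lambda_{i,n}$, and $\theta_n$ lie in the compact intervals fixed in Section 2.

We also impose one of the following two conditions, which determines the set $\Sigma$:

- (H3) $\alpha_n/s_n\to0$. In this case $\Sigma=\Omega$.
- (H4) $\Xi\ne\emptyset$, $\alpha_n>0$, $s_n/\alpha_n\to0$, and $\alpha_n(\alpha_n+\psi(\alpha_n))/s_n\to0$. In this case $\Sigma=\Xi$.

Condition (H4) is of the kind used in [7, 8, 10]. Suppose $\Xi\neq\emptyset$. By Lemma 4(ii), conditions (H1) and (H4) always hold for
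$$\alpha_n=n^{-1/2},\qquad s_n=\alpha_n\min\{1,(\alpha_n+\psi(\alpha_n))^{1/2}\}.$$
Under the error bound of Lemma 4(iii), with any exponent, they hold for $\alpha_n=n^{-1/2}$ and $s_n=\alpha_n/\log(n+2)$.

**Theorem 8.** *In Problem 1, let $\mathcal B$ be of class $(S_+)$, and let $C$ be bounded or $\mathcal B$ be coercive. Fix parameters satisfying (H1), (H2), and either (H3) or (H4). Then the following hold.*

*(i) Every run is relatively compact, $\operatorname{dist}(x_n,\Sigma)\to0$, and $\|x_n-y_n\|\to0$. The set $\omega(x_n)$ is a connected ICT set of (9).*

*(ii) For every ICT set $Z$ of (9) and every $x_1\in H$, there is a run from $x_1$ with $\omega(x_n)=Z$.*

*Proof.* In Steps 1–3 we allow more general errors $e_n=e_n'-c_0x_n$, where $c_0\ge0$ and $\{e_n'\}$ is bounded. Put $g_n=\mathcal Bx_n-e_n$. For $p\in\Omega$ put $\Lambda_n=1+\|x_n\|+\|p\|$. Constants may change from line to line, and in Steps 1 and 2 they are independent of $n$ and $p$.

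*Step 1. There are $c,K>0$ such that, for all $p\in\Omega$,*
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-c\rho(x_n)^2-2\alpha_n\langle\mathcal Ax_n,x_n-p\rangle\\&-2s_n\langle g_n,x_n-p\rangle+K(\alpha_n^2+s_n^2+b^n)\Lambda_n^2 .\end{aligned}\tag{17}$$

Put $w_n=W_nGv_n$. Let $\Delta_n^2$ be the sum of the squared lengths of the $M+N+2$ steps leading from $x_n$ to $w_n$, plus
$$\|y_n-z_n\|^2+\sum_{k\le n}\pi_k\|Gv_n-S_kGv_n\|^2.$$
Lemmas 2 and 3 and (H2) give
$$\big(\|w_n-p\|^2-\|x_n-p\|^2\big)+\big(\|z_n-p\|^2-\|y_n-p\|^2\big)\le-c\Delta_n^2 .\tag{18}$$

All points computed in the $n$th iteration have norm $O(\Lambda_n)$. Those up to $w_n$ are within $O(\Delta_n)$ of $x_n$, while $y_n$ and $z_n$ are within $O(\Delta_n+\alpha_n\Lambda_n)$ of $x_n$. We have
$$y_n=w_n-\alpha_n(\mu Fw_n-\gamma Sv_n),\qquad x_{n+1}=z_n-s_n(\mu Fz_n-\gamma Vx_n-e_n).$$
Expanding the squares and using Lipschitz continuity, we obtain
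$$\begin{aligned}
\|y_n-p\|^2&=\|w_n-p\|^2-2\alpha_n\langle\mathcal Ax_n,x_n-p\rangle+O(\alpha_n\Delta_n\Lambda_n+\alpha_n^2\Lambda_n^2),\\
\|x_{n+1}-p\|^2&=\|z_n-p\|^2-2s_n\langle g_n,x_n-p\rangle+O(s_n\Delta_n\Lambda_n+s_n(\alpha_n+s_n)\Lambda_n^2).
\end{aligned}$$
Add these to (18), and absorb the terms containing $\Delta_n\Lambda_n$ by Young's inequality.

Each $I-E_i$ is $2$-Lipschitz, and $\sum_{k>n}\pi_k=O(b^n)$. Together with the step size comparison in Lemma 2, this gives
$$\rho(x_n)^2\le K\big(\Delta_n^2+(\alpha_n^2+b^n)\Lambda_n^2\big),$$
and (17) follows.

*Step 2. From some index on, for all $p\in\Sigma$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\sigma_ns_nd_n-2s_n\langle g_n,x_n-p\rangle+\big(o(s_n)+Kb^n\big)\Lambda_n^2,\tag{19}$$
*where $\sigma_n\to\infty$ and $d_n\ge0$ satisfies (T2).*

Under (H3), the term of (17) containing $\mathcal A$ is $o(s_n)\Lambda_n^2$. Take $d_n=\rho(x_n)^2$ and $\sigma_n=c/s_n$. Then (T2) is (7).

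Under (H4) we have $\alpha_n\to0$. For $p\in\Xi$, Lemma 4(i) and (8) give
$$\langle\mathcal Ax_n,x_n-p\rangle\ge\zeta\|\mathcal Ax_n-a\|^2+\langle a,x_n-p_0\rangle_+-\alpha_n^{-1/2}\rho(x_n)^2-\psi(\alpha_n)(1+\|x_n-p_0\|^2).$$
Eventually $c-2\sqrt{\alpha_n}\ge2\alpha_n$. So (19) holds with $\sigma_n=2\alpha_n/s_n$ and
$$d_n=\rho(x_n)^2+\zeta\|\mathcal Ax_n-a\|^2+\langle a,x_n-p_0\rangle_+ .$$
To check (T2), let $x_{n_k}\rightharpoonup q$ and $d_{n_k}\to0$. Then $q\in\Omega$, $\langle a,q-p_0\rangle\le0$, and $\mathcal Ax_{n_k}\to a$. Moreover,
$$\zeta\|\mathcal Ax_{n_k}-\mathcal Aq\|^2\le\langle\mathcal Ax_{n_k}-\mathcal Aq,x_{n_k}-q\rangle\to0.$$
Thus $\mathcal Aq=a$, and $q\in\Xi$ by Lemma 4(i).

*Step 3. The sequence $\{x_n\}$ is bounded.*

If $C$ is bounded, then $z_n\in C$ gives $\|x_{n+1}\|\le K+Ks_n\|x_n\|$. This suffices because $s_n\to0$.

If $\mathcal B$ is coercive, fix $p\in\Sigma$ and put $a_n=\|x_n-p\|^2$. There is $\sigma>0$ with $\langle g_n,x_n-p\rangle\ge\sigma a_n-K$ for all $n$. By (19), eventually
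$$a_{n+1}\le(1-\sigma s_n)a_n+Ks_n+Kb^n(1+a_n).$$
Hence $\hat a_n=\max\{a_n,K/\sigma,1\}$ eventually satisfies $\hat a_{n+1}\le(1+2Kb^n)\hat a_n$, and so it is bounded.

In both cases $\{g_n\}$ is bounded too, and (19) yields (T1).

*Step 4. Proof of (i).*

For a run, $g_n-\mathcal Bx_n\to0$, so (T3) follows from $(S_+)$. Lemmas 6 and 7 now apply. Finally, $\|x_n-y_n\|\le2\operatorname{dist}(x_n,\Omega)+O(\alpha_n)\to0$.

*Step 5. Proof of (ii).*

Choose a sequence $q_k\in Z$ having every point of $Z$ as a cluster point. Join $q_k$ to $q_{k+1}$ by a $(1/k,1)$-chain in $Z$. Following these chains produces a right-continuous path $\xi:[0,\infty)\to Z$. It consists of trajectory pieces of duration at least $1$, separated by jumps whose sizes tend to zero. Thus, for each $T$,
$$\sup_{0\le u\le T}\|\xi(t+u)-\Phi_u\xi(t)\|\to0\qquad(t\to\infty).\tag{20}$$
By (10) the pieces are uniformly Lipschitz, so the cluster set of $\{\xi(t_n)\}$ is $Z$.

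Generate $\{x_n\}$ with
$$e_n=(\ell+1)\big(\xi(t_n)-x_n\big).$$
Steps 1–3 apply. The mapping $\mathcal B+(\ell+1)I$ is $1$-strongly monotone and $Z$ is compact. Hence $x_{n_k}\rightharpoonup q$ implies
$$\langle g_{n_k},x_{n_k}-q\rangle\ge\|x_{n_k}-q\|^2+o(1),$$
which proves (T3).

Take any index sequence $\{n_k\}$. By (20), compactness, and a diagonal extraction, we may assume that $\xi(t_{n_k}+\cdot)$ converges locally uniformly to a trajectory $\bar\xi:\mathbb R\to Z$. By Lemma 7(i), we may also assume that $X(t_{n_k}+\cdot)\to\bar x$, where $\bar x$ satisfies (9) with the field
$$\bar g=\mathcal B\bar x+(\ell+1)(\bar x-\bar\xi).$$
Test the inequality for $\bar x$ with $\bar\xi(t)$, test that for $\bar\xi$ with $\bar x(t)$, and add. We get
$$\frac d{dt}\|\bar x-\bar\xi\|^2\le-2\|\bar x-\bar\xi\|^2\quad\text{a.e. on }\mathbb R.$$
Both paths are bounded on $\mathbb R$, so $\bar x=\bar\xi$. Since $\{n_k\}$ was arbitrary, $x_n-\xi(t_n)\to0$. Therefore $e_n\to0$ and $\omega(x_n)=Z$. ∎

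**Theorem 9.** *Under the hypotheses of Theorem 8, the following are equivalent for $x^*\in\Sigma$:*

*(i) every run converges strongly to $x^*$;*

*(ii) $x^*$ is globally asymptotically stable for (9).*

*In that case $\mathrm{VI}(\Sigma,\mathcal B)=\{x^*\}$. In particular, under (H4), $x^*$ is the unique solution of the THVI.*

*Proof.* Assume (ii), and let $Z$ be the cluster set of a run. Given $\varepsilon>0$, choose $\delta>0$ such that trajectories starting within $\delta$ of $x^*$ stay within $\varepsilon$ of it. Each point of $Z$ has a neighborhood in $\Sigma$ that some $\Phi_t$ maps into the open $\delta$-ball around $x^*$. By compactness, $Z=\Phi_tZ$ lies in the $\varepsilon$-ball for large $t$. Thus $Z=\{x^*\}$, and (i) follows from relative compactness.

Assume (i). By Theorem 8(ii), there is no ICT set other than $\{x^*\}$. Let $\xi$ be any bounded right-continuous path in $\Sigma$ made of trajectory pieces of duration at least $1$, with summable jumps. We claim that $\xi(t)\to x^*$.

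Let $j_n$ be the total size of the jumps in $(t_n,t_{n+1}]$. By (10), $\|\xi(t)-\xi(t_n)\|\le Ks_n+j_n$ on this interval. Between jumps, (9) gives
$$\frac d{dt}\|\xi-p\|^2\le-2\langle\mathcal B\xi,\xi-p\rangle,\qquad\forall p\in\Sigma.\tag{21}$$
So the sequence $\xi(t_n)$ satisfies (T1) with $g_n=\mathcal B\xi(t_n)$, $d_n=0$, and $\delta_n=K(s_n^2+j_n)$. Condition (T2) holds because $\Sigma$ is weakly closed, and (T3) follows from $(S_+)$. By Lemmas 6 and 7, $\xi(t_n)\to x^*$, which proves the claim.

Trajectories starting in a bounded set are uniformly bounded, either because $\Sigma\subset C$ is bounded or by (21) and coercivity. The claim therefore shows that every trajectory converges to $x^*$.

Suppose that stability fails. Then there are $\varepsilon>0$ and points $q_k\in\Sigma$ with $\|q_k-x^*\|\le2^{-k}$ whose trajectories leave the $\varepsilon$-ball. Follow the $k$th trajectory for at least unit time, until it has left this ball and returned to within $2^{-k}$ of $x^*$. Then jump to $q_{k+1}$. The resulting path is bounded, has summable jumps, and does not converge to $x^*$, contradicting the claim. This proves (ii).

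Finally, $\{x^*\}$ is invariant, so $x^*$ is an equilibrium. By (ii) there is no other. ∎

We now identify the mappings that work for all constraints.

**Theorem 10.** *(i) Assume the hypotheses of Theorem 8, and let $\mathcal B$ be strictly pseudomonotone on $\Sigma$. Then $\mathrm{VI}(\Sigma,\mathcal B)$ is a single point, and every run converges strongly to it.*

*(ii) Conversely, fix $F,S,V,\mu,\gamma$ as in Problem 1. Suppose that, for each choice of constraint data with $C$ bounded and each choice of parameters satisfying (H1)–(H3), all runs converge strongly to a common limit. Then $\mathcal B$ is of class $(S_+)$ and strictly pseudomonotone on $H$.*

*Proof.* (i) Let $Z$ be the cluster set of a run. Its closed convex hull $D\subset\Sigma$ is compact. Schauder's theorem, applied to $P_D(I-\mathcal B)$, gives $p\in\mathrm{VI}(D,\mathcal B)$. Strict pseudomonotonicity yields $\langle\mathcal Bx,x-p\rangle>0$ for $x\in Z\setminus\{p\}$.

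Let $q\in Z$ be farthest from $p$. By Lemma 7(i), there is a trajectory $\bar x:\mathbb R\to Z$ with $\bar x(0)=q$. If $q\ne p$, then (21) makes $\|\bar x(t)-p\|$ strictly decreasing near $t=0$, contrary to the choice of $q$. Hence $Z=\{p\}$. This set is invariant, so $p\in\mathrm{VI}(\Sigma,\mathcal B)$. Strict pseudomonotonicity excludes a second solution.

(ii) Suppose that $\mathcal B$ is not of class $(S_+)$. We build data for which $\Omega$ is a single point, together with a run that does not converge. The idea of turning a vector through an orthonormal sequence by many small projections comes from Hundal's example [21].

*Step 1. The sets.*

There is a sequence $y^j\rightharpoonup q$ with $\|y^j-q\|\to r>0$ and $\limsup\langle\mathcal By^j,y^j-q\rangle\le0$. The projection of $y^j-q$ onto any finite-dimensional subspace tends to zero. We can therefore choose orthonormal vectors $\chi_k$ inductively so that

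- $p_k=q+r\chi_k$ is within $1/k$ of some $y^j$ with $j\ge k$;
- $\chi_k\perp\mathcal Bp_i$ for $i<k$.

Lipschitz continuity gives $\langle\mathcal Bp_k,\chi_k\rangle_+\to0$. Put
$$D_k=q+\Big\{\sum_{j\ge k}c_j\chi_j:\ c_j\ge0,\ \sum c_j^2\le r^2\Big\},\qquad h_k=\mathcal Bp_k-\langle\mathcal Bp_k,\chi_k\rangle_+\chi_k .$$
Then $\bigcap D_k=\{q\}$. For $x\in D_k$ we have $\langle h_k,x-p_k\rangle=\langle h_k,\chi_k\rangle(c_k-r)\ge0$. Thus
$$P_{D_k}(p_k-h_k)=p_k,\qquad\|\mathcal Bp_k-h_k\|\to0 .\tag{22}$$

For $0\le i\le k$, let $D_{k,i}$ consist of the points of $D_k$ for which $(c_k,c_{k+1})$ lies in the closed sector of polar angles $[i\pi/(2k),\pi/2]$. These closed convex sets decrease from $D_{k,0}=D_k$ to $D_{k,k}=D_{k+1}$. Plane geometry gives
$$P_{D_{k,k}}\cdots P_{D_{k,1}}p_k=q+r\cos^k\!\big(\tfrac{\pi}{2k}\big)\chi_{k+1}.\tag{23}$$

*Step 2. The data.*

Let $C$ be the closed ball with center $q$ and radius $r$. Let $\Theta_k,\varphi_k,B_k,A_i,F_j$, and $f$ vanish, and take $\lambda_n=\frac12$ and $\alpha_n=0$. Then $z_n=W_nP_Cx_n$.

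The sequence $\{S_n\}$ will consist of $P_{D_1}$ followed by the projections onto the sets $D_{k,i}$, $1\le i\le k$, in decreasing order of the sets, with blocks of identity mappings inserted between them. Hence $\Omega=\{q\}$. The $n$th iteration uses only $S_1,\dots,S_n$, so the block lengths can be chosen as the run proceeds.

The nonexpansive mapping $E=W_nP_C$ does not change while identities are appended. By Lemma 3, its fixed point set is the last set introduced. Start at $x_1=p_1$ and alternate the two phases below. The $k$th resting phase will begin within $\beta_k$ of $p_k$, where $\beta_1=0$.

*Step 3. The $k$th resting phase.*

Here $\mathrm{Fix}(E)=D_k$. By Browder's theorem and (22), there is $s\in(0,1/k)$ such that the fixed point of the contraction
$$x\mapsto s(p_k-h_k)+(1-s)Ex$$
is within $1/k$ of $p_k$. Take $s_n=s$ and
$$e_n=\mu Fz_n-\gamma Vx_n-h_k+p_k-z_n .$$
Then (16) iterates this contraction. Throughout the phase, $x_n$ and $z_n$ stay within $\beta_k+2/k$ of $p_k$, and so
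$$\|e_n\|\le\|\mathcal Bp_k-h_k\|+K(\beta_k+2/k).\tag{24}$$
Continue for at least $1/s$ iterations, and until $\|x_n-p_k\|\le2/k$.

*Step 4. The $k$th turning phase.*

Take $e_n=0$ and introduce $D_{k,1},\dots,D_{k,k}$ in turn. Suppose that $D'$ is introduced at index $n$ and that $D\supset D'$ is the preceding set. All earlier mappings $S_j$ fix $D$ pointwise, so
$$E\hat x=\hat x+\pi_n(P_{D'}\hat x-\hat x),\qquad\forall\hat x\in D.$$
Hence $E^j\hat x\to P_{D'}\hat x$. By nonexpansiveness, for any current point $x$,
$$\limsup_j\|E^jx-P_{D'}\hat x\|\le\|x-\hat x\|.$$
Choose a large number of iterations first, and then sufficiently small $s_n\in(0,1/k)$ for these iterations. By continuity, the run ends within $\|x-\hat x\|+k^{-2}$ of $P_{D'}\hat x$.

Do this $k$ times, with $\hat x$ running through $p_k$ and its successive projections. By (23), the phase ends within
$$\beta_{k+1}=3/k+r\big(1-\cos^k(\pi/(2k))\big)$$
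of $p_{k+1}$.

*Step 5. Conclusion.*

Since $\beta_k\to0$, (22) and (24) give $e_n\to0$. Also $s_n\to0$, and each resting phase contributes at least $1$ to $\sum s_n$. We have built a run satisfying (H1)–(H3) that passes within $2/k$ of every $p_k$. It does not converge strongly, a contradiction. Hence $\mathcal B$ is of class $(S_+)$.

If $\mathcal B$ is not strictly pseudomonotone, there are $x\ne y$ with $\langle\mathcal Bx,y-x\rangle\ge0$ and $\langle\mathcal By,x-y\rangle\ge0$. Let $C$ be the segment $[x,y]$ and let all other constraints be trivial. Both endpoints are equilibria of (9). By Theorem 8(ii), each is the limit of a run, again a contradiction. ∎

The last theorem concerns a nonconvex objective at the upper level, where solutions need not be unique.

**Theorem 11.** *Assume the hypotheses of Theorem 8, and let $\mathcal B=\nabla J$ for a differentiable $J:H\to\mathbb R$. Put $\Gamma=\mathrm{VI}(\Sigma,\mathcal B)$.*

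*(i) Every run has a subsequence converging strongly to a point of $\Gamma$.*

*(ii) If $J(\Gamma)$ has empty interior, then $\operatorname{dist}(x_n,\Gamma)\to0$ for every run. If $\Gamma$ is countable, then every run converges strongly to a point of $\Gamma$.*

*(iii) Suppose that $\mathcal B+c\Pi$ is strongly monotone, where $c>0$ and $\Pi$ is the orthogonal projection onto a finite-dimensional subspace $H_0$. (If $\dim H<\infty$, this always holds with $H_0=H$.) Then for Lebesgue almost every $v\in H_0$, every run with $V$ replaced by $V+v/\gamma$ converges strongly to a point of $\mathrm{VI}(\Sigma,\mathcal B-v)$.*

*Proof.* By (10), $J$ is nonincreasing along trajectories, and $J(\Phi_1q)<J(q)$ unless $q\in\Gamma$. Let $Z$ be the cluster set of a run.

(i) Since $Z$ is invariant, a minimizer of $J$ on $Z$ belongs to $\Gamma$.

(ii) We use the standard Lyapunov argument for ICT sets. If $J$ is not constant on $Z$, choose $\beta\notin J(\Gamma)$ with $\min_ZJ<\beta<\max_ZJ$. On the compact set $Z'=\{q\in Z:J(q)\le\beta\}$ we have $J\circ\Phi_1<\beta$. So there is $\beta'<\beta$ with $J(\Phi_tq)\le\beta'$ for all $q\in Z'$ and $t\ge1$.

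Since $J$ is uniformly continuous on $Z$, no $(\varepsilon,1)$-chain in $Z$ can leave $Z'$ when $\varepsilon$ is small. This contradicts chain transitivity. Thus $J$ is constant on $Z$, and $Z\subset\Gamma$. If $\Gamma$ is countable, this conclusion applies, and the countable connected set $Z$ is a single point.

(iii) For $w\in H_0$, let $x(w)$ be the unique point of $\mathrm{VI}(\Sigma,\mathcal B+c\Pi-w)$. By strong monotonicity, $x(\cdot)$ is Lipschitz. Hence $\Psi(w)=w-c\Pi x(w)$ is a Lipschitz self-map of $H_0$. Every $x\in\mathrm{VI}(\Sigma,\mathcal B-v)$ equals $x(w)$ for $w=v+c\Pi x$, and then $\Psi(w)=v$.

For each ball $D\subset H_0$, the area formula [22] gives
$$\int_{H_0}\#\big(\Psi^{-1}(v)\cap D\big)\,dv=\int_D|\det\Psi'(w)|\,dw<\infty .$$
So $\mathrm{VI}(\Sigma,\mathcal B-v)$ is countable for almost every $v$. The mapping $\mathcal B-v$ is again a gradient and satisfies the hypotheses of Theorem 8, so (ii) applies. ∎

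**Remark 12.** The coupling $\theta_n\to2/L$ in (5) cannot be kept once $\gamma l<\tau$ is dropped. Let $H=C=\mathbb R$, $f(x)=Lx^2/2$, $F=S=I$, $V=-4I$, and $\mu=\gamma=1$, with all other constraints trivial. Then $\mathcal B=5I$ is strongly monotone and $y_n=x_n$. Nevertheless (5) becomes $x_{n+1}=-(1+s_n)x_n$, which diverges for $x_1\ne0$.

**Remark 13.** The results compare with [1, Theorems 19 and 20] as follows.

(a) The data of Theorem CLPW satisfy the hypotheses of Theorem 10(i). Under (H3), the scheme (4), (16) therefore finds the limit in either part of that theorem, with no condition on $\|x_n-y_n\|$ or on the variation of the parameters. Under (H4), it solves the THVI even when its solution differs from that of the two-level problem. For strongly monotone $\mathcal B$, these conclusions are close to those of [4–9].

(b) The principal gain is at the upper level. Theorem 10 replaces $\gamma l<\tau$ by strict pseudomonotonicity and $(S_+)$, and shows that under (H3) no larger class of Lipschitz mappings works for all constraints with $C$ bounded. For given constraints and $\mathcal B$ of class $(S_+)$, Theorems 8 and 9 describe all possible limiting behavior, for both the two-level and the three-level problem.

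(c) The sufficiency statements include the exact scheme with $e_n=0$. The necessity statements use errors $e_n\to0$, and we do not claim them for the exact scheme. Nor do we claim that a single choice of parameters satisfies (H4) for all data.
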